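# No Unbiased Estimator of the Variance of K-Fold Cross-Validation: A Proof from the Mean Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bars for K-fold cross-validation call for an estimate of its variance, and Bengio and Grandvalet (2004) showed that no such estimate is unbiased under all distributions. This paper gives a proof of a few lines, in which no variance or covariance is computed. An unbiased estimator of the variance would provide one of the squared mean. When the labels are $n$ coin tosses with bias $p$ and the algorithm predicts the product of its training labels, the squared mean is a polynomial in $p$ of degree greater than $n$. No statistic of $n$ tosses has such an expectation. The proof covers every number of folds and all three statistics of the original theorem. It also allows the estimator to be an arbitrary function of the whole data set.

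**Keywords:** cross-validation, variance estimators, unbiased estimation, Bernoulli trials

## 1. Introduction

Learning algorithms are usually judged by their expected loss on new examples. When data are scarce, this quantity is commonly estimated by K-fold cross-validation, and one would like to report the variance of the estimate along with its value. Theorem 6 of Bengio and Grandvalet (2004) states that no estimator of this variance is universally unbiased.

Their proof, which builds on Nadeau and Bengio (2003), has four stages. It determines the block structure of the covariance matrix of the test errors, reduces analytic estimators to quadratic forms by a Taylor expansion, computes the expectation of these forms, and arrives at an inconsistent linear system. The moments of the errors are treated as free parameters, and no learning problems realizing them are exhibited.

The tools used here are classical. That only polynomials of bounded degree can be estimated without bias is the theme of Halmos (1946) and Bickel and Lehmann (1969). Wang and Lindsay (2014) and Fuchs et al. (2013) construct unbiased variance estimators for resampling with small training sets by estimating the squared mean. Fuchs et al. also discuss the degree of the squared mean, whose exact value they take as an assumption.

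The closest argument we know is that of Luo et al. (2026, Theorem D.3(a)), who already use polynomial degree to prove an impossibility result for cross-validation. Their target is different: it is the between-fold covariance term of the errors centered at the risks of the fitted models. They evaluate this term along a one-parameter family by summing over pairs of examples, and find that it is not a polynomial of low enough degree. Our proof differs in applying the degree bound to the squared mean. This reaches the variance itself and removes every calculation on pairs of errors. What remains to be computed is the probability of a single misclassification.

Section 2 fixes the notation. The whole proof is in Sections 3 and 4, and it relies on no outside result. Section 5 examines the role of the learning problem, and Section 6 treats some special cases.

## 2. General Framework

We keep the setting of Bengio and Grandvalet (2004).

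### 2.1 Estimates of the K-Fold Cross-Validation Type

The data set $D$ consists of $n$ independent examples $\mathbf z_i=(x_i,y_i)$ with common distribution $P$. An algorithm $A$ maps a training set to a predictor, regardless of the order of the examples, and $L(f,\mathbf z)$ is the loss of predictor $f$ on example $\mathbf z$. The data are divided into $K\ge2$ blocks $T_1,\dots,T_K$ of size $m=n/K$. Removing $T_k$ from $D$ leaves a training set $D_k$ of size

$$t=n-m\ \ge\ n/2 .$$

Three statistics are considered: the cross-validation estimate CV, its paired version ΔCV for comparing two algorithms, and the jackknife estimate JK. Each has the form $\hat\mu=\frac1n\sum_i e_i$, where, for $\mathbf z_i\in T_k$,

$$
e_i=\begin{cases}
L(A(D_k),\mathbf z_i) & \text{for CV},\\
L(A_1(D_k),\mathbf z_i)-L(A_2(D_k),\mathbf z_i) & \text{for }\Delta\text{CV},\\
K\,L(A(D),\mathbf z_i)-\sum_{\ell\ne k}L(A(D_\ell),\mathbf z_i) & \text{for JK}.
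\end{cases}
$$

### 2.2 Universally Unbiased Estimators

In the original theorem, an estimator $\hat\theta$ is a function of $\mathbf e=(e_1,\dots,e_n)$. It is *universally unbiased* if $E[\hat\theta]=\mathrm{Var}[\hat\mu]$ for every possible distribution of $\mathbf e$. To rule this out, it suffices to give one choice of algorithms and loss, and one family of distributions $P$, on which no estimator is unbiased throughout.

We let $\hat\theta$ be any real function of $D$, chosen with knowledge of $n$, $K$, the algorithms and the loss. This includes every function of $\mathbf e$.

## 3. Structure of the Expectations

Let the input be constant, and let each label be 1 with probability $p$ and 0 otherwise. Let $A$ be the *unanimity rule*, which predicts 1 if all its training labels are 1, and predicts 0 otherwise. For ΔCV, take $A_1=A$ and let $A_2$ always predict 0. The loss is the misclassification loss, which here coincides with the quadratic loss.

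**Lemma 1** *For every real function $S$ of $D$, $E_p[S]$ is a polynomial in $p$ of degree at most $n$.*

**Proof**
Writing $|\mathbf y|$ for the number of ones in the label vector $\mathbf y$,

$$E_p[S]=\sum_{\mathbf y\in\{0,1\}^n}S(\mathbf y)\,p^{|\mathbf y|}(1-p)^{n-|\mathbf y|}.$$

Q.E.D.

**Lemma 2** *$E_p[\hat\mu]$ is a polynomial in $p$ of degree greater than $n/2$.*

**Proof**
The prediction of $A(D_k)$ is 1 with probability $p^t$, independently of the test label. Hence

$$E_p[\mathrm{CV}]=p^t(1-p)+(1-p^t)\,p=p+p^t-2p^{t+1},\tag{1}$$

which has degree $t+1>n/2$.

For ΔCV, we subtract the error rate $p$ of $A_2$, which leaves the degree unchanged.

For JK, every loss is measured on a training example. A given member of a training set of size $s$ is misclassified exactly when its label is 1 and not all $s$ labels are 1, an event of probability $p-p^s$. Thus $E_p[\mathrm{JK}]=K(p-p^n)-(K-1)(p-p^t)$, which has degree $n$.

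Q.E.D.

## 4. No Statistic Is Unbiased for $\mathrm{Var}[\hat\mu]$

**Theorem 3** *Let $K\ge2$ divide $n$, and let $\hat\mu$ be* CV, ΔCV *or* JK. *In the learning problem of Section 3, no function $\hat\theta$ of $D$ satisfies $E_p[\hat\theta]=\mathrm{Var}_p[\hat\mu]$ for all $p\in(0,1)$. In particular, $\mathrm{Var}[\hat\mu]$ has no universally unbiased estimator.*

**Proof**
Such a function would give, for all $p\in(0,1)$,

$$E_p\big[\hat\mu^2-\hat\theta\,\big]=\big(E_p[\hat\mu]\big)^2 .$$

The left side is a polynomial of degree at most $n$ by Lemma 1. The right side is a polynomial of degree greater than $n$ by Lemma 2. They cannot agree on an interval.

Q.E.D.

## 5. Role of the Learning Problem

The proof is now complete. This section explains why it specifies a learning problem, and how much freedom there is in the choice.

### 5.1 Possible Distributions of the Errors

If every exchangeable distribution of $\mathbf e$ were admitted, the standard mixture argument would suffice. The constant vectors $\mathbf 0$ and $\mathbf 1$ force $\hat\theta(\mathbf 0)=\hat\theta(\mathbf 1)=0$, whereas their even mixture has $\mathrm{Var}[\hat\mu]=1/4$.

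This does not prove the theorem for cross-validation, which cannot produce that mixture when $m\ge2$. Indeed, suppose that all the errors of CV equal one binary variable $B$. Given $D_k$, two errors in block $T_k$ are independent and equal, so $B$ is almost surely a function of $D_k$. Averaging over $T_k$ therefore leaves $B$ unchanged. Doing so for each of the independent blocks in turn gives $B=E[B]$ almost surely. By contrast, every distribution used in Theorem 3 comes from running one deterministic, symmetric algorithm on independent examples.

### 5.2 Possible Algorithms

The conclusion cannot hold for every algorithm. If $A$ ignores its training set, the errors of CV are independent and the usual variance estimate is unbiased. For the coin-toss data of Section 3, the degree decides the matter exactly.

**Proposition 4** *For any real function $\hat\mu$ of $D$, $\mathrm{Var}_p[\hat\mu]$ has an estimator that is unbiased for all $p\in(0,1)$ if and only if $E_p[\hat\mu]$ has degree at most $n/2$.*

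**Proof**
Necessity follows as in Theorem 3. Conversely, if $(E_p[\hat\mu])^2=\sum_{j=0}^n c_jp^j$, then $\hat\mu^2-\sum_{j=0}^n c_j\prod_{i\le j}y_i$ is unbiased.

Q.E.D.

Unanimity was chosen only because it makes (1) immediate. Consider the rule that predicts 1 when at least $r$ of its $t$ training labels are 1, where $1\le r\le t$. The probability $g(p)$ of this prediction is a binomial tail, with derivative

$$g'(p)=t\binom{t-1}{r-1}p^{r-1}(1-p)^{t-r}.$$

So $g$ has degree $t$, and $E_p[\mathrm{CV}]=p+(1-2p)g(p)$ again has degree $t+1$. The conclusion for CV thus holds for the majority vote, with ties resolved in favor of a fixed label. Cross-validation of the majority vote is studied for other purposes by Nachum et al. (2026).

## 6. Special Cases

The argument uses only the mean of $\hat\mu$ and the number of available examples. By (1), when a statistic estimates without bias the expected error of the unanimity rule at training size $t$, its variance cannot be estimated without bias from fewer than $2t+2$ examples in all. This matches the sufficient sample size of Fuchs et al. (2013). With $2t+2$ examples, two disjoint groups of size $t+1$ give independent test losses $e'$ and $e''$. Then $\hat\mu^2-e'e''$ is unbiased, for any algorithm, provided second moments are finite.

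### 6.1 Hold-Out Estimates

With one training set of size $t$ and one test set of size $m$, a universally unbiased variance estimator is impossible when $m\le t+1$, even if retraining is allowed. With two or more independent pairs of training and test sets, the threshold $2t+2$ is met and the obstruction disappears.

### 6.2 Two-Fold Cross-Validation

For $K=2$, the threshold is $n+2$, so the sample is short by just two examples. The probability $p^t$ of predicting 1 has degree exactly $n/2$, and the test label supplies the extra degree needed in Lemma 2.

### 6.3 Leave-One-Out Cross-Validation

For $K=n$, the threshold is $2n$. Even $n-1$ further examples, reserved for estimating the variance, would not remove the bias.

## 7. Conclusions

Estimating the variance of a statistic without bias is equivalent to estimating its squared mean without bias. The mean of K-fold cross-validation involves a training set and one test example, which together make up more than half of the sample. Its square can therefore require more examples than the sample contains, and the unanimity rule shows that it does. This proves the theorem of Bengio and Grandvalet without the covariance structure, the reduction to quadratic forms, or any regularity assumption on the estimator. Like the original theorem, it concerns exact unbiasedness and does not quantify the bias.
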